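\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof for L1 Regression with Lewis Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_1$ regression when the $n\times d$ data matrix is known but each label must be queried. Parulekar, Parulekar and Price proved that the empirical minimizer on $O(\frac{d}{\eps^2}\log\frac{d}{\eps\delta})$ rows, sampled by Lewis weights, is a $(1+\eps)$-approximation with probability $1-\delta$. They showed separately that $O(\frac{d}{\eps^2}\log d)$ rows are enough for constant $\delta$. We give a short, self-contained proof that $\frac{144d}{\eps^2}\log\frac{2d}{\delta}$ rows are enough, which contains both bounds. The proof does not go through a subspace embedding, and its only probabilistic tools are the inequalities of Jensen and Markov.
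\end{abstract}

\section{Introduction}

In $\ell_1$ regression, a matrix $X\in\R^{n\times d}$ and labels $y\in\R^n$ are fitted by minimizing $\norm{X\beta-y}_1$ over $\beta\in\R^d$. The active version of the problem asks how few labels one needs to read in order to come close to the minimum.

\begin{problem}[Active L1 regression]\label{prob}
Given $X$ and query access to the entries of a fixed vector $y$, find $\wh\beta$ that, with probability at least $1-\delta$, satisfies
\begin{equation}\label{eq:goal}
\norm{X\wh\beta-y}_1\le(1+\eps)\min_\beta\norm{X\beta-y}_1 .
\end{equation}
\end{problem}

The algorithm of Parulekar, Parulekar and Price~\cite{PPP21} draws $N$ rows independently, with probabilities proportional to the $\ell_1$ Lewis weights of $X$, and rescales them so that the sampled loss is unbiased. With $S$ denoting the resulting $N\times n$ sampling matrix, it returns
\begin{equation}\label{eq:erm}
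\wh\beta\in\argmin_\beta\norm{SX\beta-Sy}_1 .
\end{equation}
Their main result \cite[Theorem 3.1]{PPP21} is that $N=O(\frac{d}{\eps^2}\log\frac{d}{\eps\delta})$ suffices in general, and $N=O(\frac{d}{\eps^2}\log d)$ when $\delta$ is constant. We obtain both statements from one elementary argument.

\begin{theorem}[Informal]\label{thm:informal}
The estimate \eqref{eq:erm} solves Problem~\ref{prob} with $N=O(\frac{d}{\eps^2}\log\frac{2d}{\delta})$ queries.
\end{theorem}

\subsection{Related Work}

\paragraph{Active $\ell_1$ regression:}
The proof in \cite{PPP21} subtracts the loss of an optimal solution, so that outliers cancel, and then removes the labels by symmetrization and the Ledoux--Talagrand contraction principle. What remains is a Rademacher process. Bounding it takes four results of Cohen and Peng~\cite{CP15}: a moment bound for matrices with small Lewis weights, an auxiliary matrix to append to the sample, monotonicity of Lewis weights, and the subspace embedding theorem in moment form. For constant $\delta$ the argument is repeated with a sharper estimate that goes back to Talagrand~\cite{Tal90}. Chen and Derezi\'nski~\cite{CD21} independently proved the $O(\frac{d}{\eps^2}\log\frac{d}{\eps\delta})$ bound with similar tools and a union bound over many radii. For other norms, see~\cite{MMWY22}.

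\paragraph{Subspace embeddings:}
Talagrand~\cite{Tal90} used $K$-convexity to embed $d$-dimensional subspaces of $L_1$ into $\ell_1^N$ with $N=O(\frac{d}{\eps^2}\log d)$. The elementary proof in \cite[Section 8]{CP15} pays for the logarithm of the number of rows, which is where $\log\frac d\eps$ comes from. Recently Neumayer, Sch\"afer and Ullrich~\cite{NSU26} obtained an $L_1$ embedding from $O(\frac{d}{\eps^2}\log\frac{2d}{\delta})$ independent samples. They prove an $L_p$ bound on the support function of the unit ball, and then estimate moments of the associated suprema. Dai and Kosov~\cite{DK26} treat all $0<p\le2$ by polynomial lifting and matrix concentration. These embedding results involve no labels, and they do not by themselves solve Problem~\ref{prob}, since $S$ is chosen without seeing $y$.

\paragraph{Our approach.}
We keep the subtraction from \cite{PPP21,CD21} and bound a single exponential moment, using two short lemmas.

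Lemma~\ref{lem:union} shows that maximizing a linear function over the ball $\norm{X\beta}_1\le1$ costs no more than a union bound over $2d$ directions. It starts from the Lewis expansion used in \cite{Tal90,CP15}, and its closest relative is the support function bound \cite[Lemma 2.8]{NSU26}. The simplification is to read the expansion as a convex combination whose coefficients are at most the Lewis weights, and apply Jensen's inequality. This replaces all of the results imported from \cite{CP15,Tal90} above. Compared with the route of \cite{NSU26}, there is no exponent $p$ to choose and there are no high moments to estimate. All we compute about the sample is one variance.

Lemma~\ref{lem:replace} replaces the loss of one sampled row by a linear function. It merges symmetrization with the one-coordinate step of the contraction principle \cite[Theorem 4.12]{LT91}, which takes only a few lines for the exponential function. The product inequality \eqref{eq:product} in its proof is the familiar argument for contraction of Rademacher averages, as in~\cite{MZ03}.

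Finally, convexity of the sampled loss lets us work on a single ball. This is a standard device in the study of convex estimators~\cite{HP93}.

\section{Preliminaries: Sampling by Lewis Weights}

Logarithms are natural, and $x_i^\top$ is the $i$th row of $X$. We assume that $X$ has rank $d$ and no zero rows. Neither assumption loses generality. We can replace $X$ by a basis of its column space. A zero row has weight zero, is never sampled, and adds a nonnegative constant to the loss, which only makes \eqref{eq:goal} easier.

\begin{definition}[Lewis Weights \cite{Lew78,CP15}]\label{def:lewis}
The $\ell_1$ Lewis weights of $X$ are the positive numbers $w_1,\dots,w_n$ with
\[
w_i^2=x_i^\top M^{-1}x_i,\qquad\text{where}\quad M=\sum_{j=1}^n\frac{x_jx_j^\top}{w_j}.
\]
\end{definition}

For completeness, we recall the usual reason that such weights exist. On $d\times d$ matrices with $\det A>0$, the function $\sum_i\norm{Ax_i}_2-\log\det A$ tends to infinity as $\norm{A}\to\infty$ or $\det A\to0$, so it has a minimizer $A$. Put $w_i=\norm{Ax_i}_2$. The vanishing of the gradient reads $AM=A^{-\top}$, so $M^{-1}=A^\top A$, as required. The weights are also unique \cite[Corollary 3.4]{CP15}, but we do not use this.

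\begin{definition}[Lewis Weight Sampling]\label{def:sampling}
Let $p_1,\dots,p_n$ be proportional to the Lewis weights, with $\sum_ip_i=N$ an integer. Draw $i_1,\dots,i_N$ independently with $\Pr[i_k=i]=p_i/N$, and let $S\in\R^{N\times n}$ have $k$th row $e_{i_k}^\top/p_{i_k}$.
\end{definition}

\subsection{Properties of Lewis Weights}

Replacing $X$ by $XM^{-1/2}$ preserves the weights and only reparametrizes $\beta$, so from now on we take $M=I$. Definition~\ref{def:lewis} then says that the vectors $u_i=x_i/w_i$ satisfy
\begin{equation}\label{eq:lewis}
\norm{u_i}_2=1,\qquad \sum_{i=1}^n w_iu_iu_i^\top=I .
\end{equation}
Taking the trace gives $\sum_iw_i=d$, so $p_i=Nw_i/d$. Let
\[
K=\{\beta\in\R^d:\norm{X\beta}_1\le1\},
\]
which is compact because $X$ has rank $d$.

\begin{lemma}\label{lem:union}
For every $g\in\R^d$,
\[
\max_{\beta\in K}e^{g^\top\beta}\le\sum_{j=1}^n w_j\left(e^{g^\top u_j}+e^{-g^\top u_j}\right).
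\]
\end{lemma}

\begin{proof}
The maximum is attained at some $\beta$ with $\norm{X\beta}_1=1$. By \eqref{eq:lewis},
\[
\beta=\sum_j(x_j^\top\beta)\,u_j .
\]
Thus $\beta$ is a convex combination of unit vectors $\pm u_j$, with coefficients $|x_j^\top\beta|$. In particular $\norm{\beta}_2\le1$, so these coefficients satisfy $|x_j^\top\beta|\le\norm{x_j}_2=w_j$. Jensen's inequality for the convex function $v\mapsto e^{g^\top v}$ now gives the claim.
\end{proof}

\section{Proof Overview}\label{sec:overview}

\begin{theorem}\label{thm:main}
Let $X\in\R^{n\times d}$ and $0<\eps,\delta<1$, and draw $S$ as in Definition~\ref{def:sampling} with any integer
\[
N\ge\frac{144\,d}{\eps^2}\log\frac{2d}{\delta}.
\]
For each $y\in\R^n$, with probability at least $1-\delta$, every minimizer $\wh\beta$ of $\norm{SX\beta-Sy}_1$ satisfies
\[
\norm{X\wh\beta-y}_1\le(1+\eps)\min_\beta\norm{X\beta-y}_1 .
\]
\end{theorem}

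\paragraph{Excess loss on one ball.}
After a translation, $\beta=0$ is optimal. The true and sampled excess losses are then
\[
\Delta(\beta)=\norm{X\beta-y}_1-\norm{y}_1,
\qquad
\wh\Delta(\beta)=\norm{SX\beta-Sy}_1-\norm{Sy}_1 .
\]
The algorithm can fail only if $\wh\Delta$ underestimates $\Delta$. After rescaling $y$, convexity shows that it must do so inside $K$. Hence it is enough to bound
\[
Z=\max_{\beta\in K}\big(\Delta(\beta)-\wh\Delta(\beta)\big).
\]

\paragraph{One exponential moment.}
Let $0<\lambda\le\frac12$, let $\sigma_1,\dots,\sigma_N$ be uniform random signs, independent of each other and of $S$, and set $g=2\lambda\sum_k\sigma_ku_{i_k}$. We will prove that
\begin{equation}\label{eq:chain}
\E e^{\lambda NZ/d}
\stackrel{(A)}{\le}\E\max_{\beta\in K}e^{g^\top\beta}
\stackrel{(B)}{\le}\sum_{j=1}^nw_j\E\left[e^{g^\top u_j}+e^{-g^\top u_j}\right]
\stackrel{(C)}{\le}2d\,e^{4\lambda^2N/d}.
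\end{equation}
Step $(A)$ removes the labels, one sample at a time. Step $(B)$ is Lemma~\ref{lem:union}. Its directions $u_j$ belong to $X$ and do not depend on the sample, so step $(C)$ is the scalar Chernoff calculation. The Lewis weights of $SX$ never appear.

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:main}
For every $y\in\R^n$ and $0<t\le1$, we have $\Pr[Z\ge t]\le2d\,e^{-Nt^2/(16d)}$.
\end{lemma}

We first deduce the theorem, and prove the lemma in Section~\ref{sec:lemma}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta^*$ minimize $\norm{X\beta-y}_1$. Replacing $y$ by $y-X\beta^*$ and rescaling, we may assume that $\beta^*=0$ and $\norm{y}_1\in\{0,\frac13\}$. The distribution of $S$ is unaffected. By Lemma~\ref{lem:main}, $\Pr[Z\ge\eps/3]\le\delta$, so it is enough to show that failure implies $Z\ge\eps/3$.

A minimizer $\wh\beta$ that violates \eqref{eq:goal} has $\wh\Delta(\wh\beta)\le0$ and $\Delta(\wh\beta)>\eps\norm{y}_1$. Then some multiple $\beta=s\wh\beta$ with $s>0$ satisfies
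\[
\Delta(\beta)=\eps/3\qquad\text{and}\qquad\wh\Delta(\beta)\le0 .
\]
Indeed, if $\norm{y}_1=\frac13$, continuity gives the equality for some $s\in(0,1)$, and the inequality holds because $\wh\Delta$ is convex with $\wh\Delta(0)=0$. If $y=0$, both functions are positively homogeneous, and we simply rescale. In either case $\norm{X\beta}_1\le\Delta(\beta)+2\norm{y}_1\le1$. So $\beta\in K$, and $Z\ge\eps/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

The next lemma handles one sample. The function $F$ will carry the contribution of all the others.

\begin{lemma}\label{lem:replace}
For $i\in[n]$, let $a_i\in\R^d$ and $f_i:\R^d\to\R$ satisfy
\begin{equation}\label{eq:lip}
f_i(0)=0,\qquad|f_i(\beta)-f_i(\gamma)|\le|a_i^\top(\beta-\gamma)|\quad\text{for all }\beta,\gamma .
\end{equation}
Let $i$ be a random index, let $\bar f=\E_if_i$, and let $\sigma$ be an independent uniform sign. Then for every continuous $F:K\to(0,\infty)$,
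\[
\E_i\max_{\beta\in K}F(\beta)\,e^{\bar f(\beta)-f_i(\beta)}
\le\E_{i,\sigma}\max_{\beta\in K}F(\beta)\,e^{2\sigma a_i^\top\beta}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $e^{\bar f-f_i}\le\frac12\E_je^{2f_j}+\frac12e^{-2f_i}$ pointwise, where $j$ is distributed as $i$. Multiply by $F$, maximize each term separately, and average over $i$. This bounds the left side of the lemma by
\[
\tfrac12\E_i\Big[\max_KFe^{2f_i}+\max_KFe^{-2f_i}\Big].
\]
Fix $i$. Call these two maxima $P$ and $Q$, and let them be attained at $\beta$ and $\gamma$. Let $U\ge V$ be the two numbers $\max_{v\in K}F(v)e^{\pm2a_i^\top v}$. It remains to show that $P+Q\le U+V$.

By \eqref{eq:lip} we have $|f_i(v)|\le|a_i^\top v|$ for all $v$, so $P,Q\le U$. Choosing $s=\pm1$ with $s\,a_i^\top(\beta-\gamma)\ge0$, we also have
\begin{equation}\label{eq:product}
PQ=F(\beta)F(\gamma)\,e^{2(f_i(\beta)-f_i(\gamma))}
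\le F(\beta)e^{2sa_i^\top\beta}\cdot F(\gamma)e^{-2sa_i^\top\gamma}\le UV .
\end{equation}
Therefore $0\le(U-P)(U-Q)\le U\,(U+V-P-Q)$, and we divide by $U>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We check the three steps of \eqref{eq:chain}. Let the index $i$ be drawn with probability $w_i/d$, and put
\[
f_i(\beta)=\lambda\,\frac{|x_i^\top\beta-y_i|-|y_i|}{w_i},\qquad a_i=\lambda u_i .
\]
The triangle inequality gives \eqref{eq:lip}. Since $\bar f=\frac{\lambda}{d}\Delta$ and $\sum_kf_{i_k}=\frac{\lambda N}{d}\wh\Delta$,
\[
\E e^{\lambda NZ/d}=\E\max_{\beta\in K}\prod_{k=1}^Ne^{\bar f(\beta)-f_{i_k}(\beta)} .
\]
For $k=1,\dots,N$ in turn, replace the $k$th factor by $e^{2\sigma_ka_{i_k}^\top\beta}$. No replacement decreases the expectation: condition on $(i_l,\sigma_l)_{l\ne k}$ and apply Lemma~\ref{lem:replace}, with $F$ the product of the other $N-1$ factors. The final product is $e^{g^\top\beta}$, which proves $(A)$.

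Step $(B)$ is Lemma~\ref{lem:union}. For $(C)$, fix a unit vector $v$. By \eqref{eq:lewis}, $|2\lambda u_i^\top v|\le1$ and $\E_i(u_i^\top v)^2=1/d$. As $\cosh z\le1+z^2$ for $|z|\le1$,
\[
\E e^{g^\top v}=\big(\E_i\cosh(2\lambda u_i^\top v)\big)^N\le\Big(1+\frac{4\lambda^2}{d}\Big)^N\le e^{4\lambda^2N/d}.
\]
Taking $v=\pm u_j$ and using $\sum_jw_j=d$ proves $(C)$. Finally, Markov's inequality with $\lambda=t/8$ gives
\[
\Pr[Z\ge t]\le2d\,e^{(4\lambda^2-\lambda t)N/d}=2d\,e^{-Nt^2/(16d)}.\qedhere
\]
\end{proof}

\begin{remark}[Approximate weights]
Suppose that the sampling values satisfy only $p_i\ge\kappa w_i$ and $\sum_ip_i=N$. Draw $i$ with probability $p_i/N$, multiply $f_i$ and $a_i$ above by $\kappa w_i/p_i$, and set $g=2\sum_k\sigma_ka_{i_k}$. Then $\norm{a_i}_2\le\lambda$ and $\E_i(a_i^\top v)^2\le\lambda^2\kappa/N$ for unit $v$, so the proof runs with $\kappa$ in place of $N/d$. The conclusion of Theorem~\ref{thm:main} therefore holds whenever $\kappa\ge\frac{144}{\eps^2}\log\frac{2d}{\delta}$.
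\end{remark}

\begin{remark}[Subspace embedding]
Condition \eqref{eq:lip} also holds for $-f_i$, so Lemma~\ref{lem:main} applies equally to $\max_K(\wh\Delta-\Delta)$. Taking $y=0$ recovers the known embedding theorem: if $N\ge\frac{16d}{\eps^2}\log\frac{4d}{\delta}$, then with probability at least $1-\delta$ we have $\norm{SX\beta}_1=(1\pm\eps)\norm{X\beta}_1$ for all $\beta$.
\end{remark}

\end{document}
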